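# Binary Codes of Optimal Length for Shift-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many bits a binary code needs if its Hamming distances are to reproduce a kernel-induced metric within $\delta$ on a whole compact set. Let $d$ be the intrinsic dimension of the set and $R$ its diameter at the scale of the kernel. Raginsky and Lazebnik showed that $O(dR/\delta^2)$ thresholded random Fourier features suffice. We show that, when the features are selected jointly, a number of order
$$\frac{d}{\delta^2}\log\Big(1+(R^d\delta)^{1/(d+1)}\Big)$$
suffices. As $\delta\to0$ this grows like $\delta^{-2+1/(d+1)}$, a rate that independent sampling cannot reach. We prove a worst-case lower bound for arbitrary binary codes that matches it up to a universal constant. For the Gaussian kernel we reduce the exponent further.

## 1 Introduction

Similarity search becomes much cheaper when vectors are replaced by short binary strings. Raginsky and Lazebnik [15] obtain such strings by randomly thresholding the Fourier features of Rahimi and Recht [16]. The expected normalized Hamming distance is then a function $h_K(x-y)$ determined by the kernel $K$. Their main result, Theorem 2.6, says that $O(dR/\delta^2)$ bits approximate $h_K$ within $\delta$ on a compact set $\mathcal X$ of Assouad dimension $d$. Here $R=L_K\operatorname{diam}\mathcal X$, and $L_K^2$ is the second moment of the spectral measure.

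Later work on Fourier and periodic features [20, 6, 17] made the dependence on the diameter logarithmic. In particular, Schellekens and Jacques [17] state bounds of order $d\delta^{-2}\log(R/\delta)$ for discontinuous features, with a directional moment in place of $L_K$. Nearly sharp estimates are also known for random hyperplanes [7]. All these schemes draw their features independently, so the fluctuation at a single pair of points already forces the factor $\delta^{-2}$.

Discrepancy theory can beat this factor. Matoušek [13] does so for set systems of bounded VC dimension, and Bilyk and Lacey [4] show that about $\delta^{-2+2/(d+1)}$ hyperplanes are necessary and sufficient to tessellate the sphere $S^d$. Neither result gives a bound in terms of intrinsic dimension. Thresholded sinusoids have infinite VC dimension even on an interval, and the construction of [4] stratifies the ambient sphere.

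In this paper, we show that the optimal worst-case number of bits has order
$$\Psi(d,R,\delta)\triangleq\frac d{\delta^2}\log(1+\rho),\qquad \rho\triangleq(R^d\delta)^{1/(d+1)}. \tag{1}$$
The upper bound (Theorem 2.8) holds under the hypotheses of [15], with the same encoding rule and the same uniform guarantee. For $\delta\le R$,
$$\Psi(d,R,\delta)\le\min\Big\{\frac{dR}{\delta^2}\Big(\frac\delta R\Big)^{1/(d+1)},\ \frac d{\delta^2}\log(1+R)\Big\},$$
so it improves both the original bound and the later ones. We also replace $L_K$ by smaller constants that, for the Gaussian kernel, do not involve the ambient dimension. In terms of those constants, no map into the binary cube can improve on (1) in the worst case over kernels and sets. The price is that the parameters of the code depend on the domain $\mathcal X$, though not on the distribution of the data within it.

Our upper bound combines the constraint freezing of Lovett and Meka [12], Bansal's sub-isotropic rounding and its variance potential [2], and chaining as in [13]. The lower bound builds linearity and dictatorship tests [5, 3, 14] into a metric, so that every accurate code can be decoded. It ends with a volume count in the spirit of [11, 10].

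## 2 Optimal codes for shift-invariant kernels

As in [15], let $K(x-y)$ be a continuous positive definite kernel on $\mathbb R^D$ with $K(0)=1$ and $K(\alpha s)\le K(s)$ for $\alpha\ge1$. Let $P_K$ be its spectral measure. Write $\mu$ for the law of $\theta=(t,\omega,b)$, where $t\sim\mathrm{Unif}[-1,1]$, $\omega\sim P_K$ and $b\sim\mathrm{Unif}[0,2\pi]$ are independent. Put
$$F_\theta(x)\triangleq1_{\{\cos(\omega\cdot x+b)+t\ge0\}},\qquad B_x\triangleq\{\theta:F_\theta(x)=1\}.$$
By [15, Lemma 2.2] and its proof,
$$h_K(x-y)\triangleq\mu(B_x\triangle B_y)=\frac2\pi\,\mathbb E\Big|\sin\frac{\omega\cdot(x-y)}2\Big|=\frac8{\pi^2}\sum_{m\ge1}\frac{1-K(mx-my)}{4m^2-1}. \tag{2}$$
A *Fourier code* is a map $F^n=(F_{\theta_1},\dots,F_{\theta_n})$. An arbitrary map $G:\mathcal X\to\{0,1\}^n$ is *$\delta$-accurate* if
$$\Big|\frac1n d_H(G(x),G(y))-h_K(x-y)\Big|\le\delta\qquad\text{for all }x,y\in\mathcal X.$$
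In this section, $c$, $C$ and the constants in $O(\cdot)$ and $\lesssim$ are universal.

**Definition 2.1** *The set $\mathcal X$ has* dimension at most $d$ *if its intersection with any closed ball centered in $\mathcal X$ can be covered by $2^d$ closed balls of half the radius centered in $\mathcal X$. We also set*
$$\sigma_K\triangleq\sup_{\|v\|=1}\mathbb E|\omega\cdot v|,\qquad \Lambda\triangleq\sup_{S\subset\mathcal X,\ \operatorname{diam}S>0}\frac{\mathbb E\sup_{x,y\in S}|\omega\cdot(x-y)|}{\operatorname{diam}S}.$$

Both constants are at most $L_K=(\mathbb E\|\omega\|^2)^{1/2}$, and $h_K(x-y)\le\frac12\min\{\sigma_K,\Lambda\}\|x-y\|$ on $\mathcal X$.

We use centered balls as in [8], whereas [15] allows arbitrary centers. The two dimensions differ by at most a factor of two. Our upper bounds hold verbatim with either, and the matching lower bound refers to the centered one.

**From random parameters to selected parameters.** We will round a fractional selection of parameters to an integral one. For $u\in[0,1]^M$, write $u(S)=\sum_{i\in S}u_i$, and call coordinate $i$ *fractional* if $0<u_i<1$. We use the following special case of [2, Theorem 2.5]:

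(S) If a subspace $W\subset\mathbb R^k$ has dimension less than $k/2$, there is a nonzero positive semidefinite matrix $U$ that vanishes on $W$ and satisfies $U\preceq2\operatorname{diag}(U)$.

**Lemma 2.2** *Let $u\in[0,1]^M$, let $S_1,\dots,S_m\subset\{1,\dots,M\}$, and let $s_1,\dots,s_m\ge0$. Put $v_j=\sum_{i\in S_j}u_i(1-u_i)$. There is $u'\in[0,1]^M$ with at most $4\sum_je^{-s_j}$ fractional coordinates such that*
$$|u'(S_j)-u(S_j)|\le\Delta_j\triangleq4\sqrt{s_jv_j}+8s_j\qquad\text{for all }j. \tag{3}$$

**Proof:** Let $\lambda_j=\min\{1/4,\Delta_j/(8v_j)\}$, with $\lambda_j=1/4$ if $v_j=0$. Define
$$g_j^\pm(y)=\pm\lambda_j\big(y(S_j)-u(S_j)\big)-\lambda_j\Delta_j+4\lambda_j^2\sum_{i\in S_j}y_i(1-y_i).$$
Then $g_j^\pm(u)\le-\lambda_j\Delta_j/2\le-s_j$. For $\epsilon>0$, let $u'$ minimize
$$\Phi(y)=\sum_{j,\pm}e^{g_j^\pm(y)}+\epsilon\sum_iy_i(1-y_i)$$
over the points of $[0,1]^M$ satisfying (3). Each $j$ for which (3) is tight contributes at least $1$ to $\Phi(u')$. The number $\ell$ of such $j$ is thus at most $\Phi(u)\le2\sum_je^{-s_j}+\epsilon M$. Since $\ell$ is an integer, a small enough $\epsilon$ ensures $\ell\le2\sum_je^{-s_j}$.

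Suppose $u'$ has more than $2\ell$ fractional coordinates. Apply (S) on these coordinates, with $W$ spanned by the indicators of the tight sets, and extend $U$ by zero. Small moves from $u'$ in the range of $U$ are feasible in both directions, so $\operatorname{tr}(U\nabla^2\Phi(u'))\ge0$.

For $g=g_j^\pm$, however, we have $|\partial_ig|\le2\lambda_j1_{\{i\in S_j\}}$, so
$$\nabla g^{\top}U\nabla g\le8\lambda_j^2\sum_{i\in S_j}U_{ii}=-\operatorname{tr}(U\nabla^2g).$$
Hence $\operatorname{tr}(U\nabla^2e^g)\le0$ and $\operatorname{tr}(U\nabla^2\Phi)\le-2\epsilon\operatorname{tr}U<0$, a contradiction. $\blacksquare$

We apply the lemma to a finite family of measurable sets of parameters as follows. Pick one point from each atom of the algebra they generate, list it $n$ times, and give each copy a weight equal to the measure of the atom. These *initial weights* satisfy $u(A)=n\mu(A)$ on the algebra. Including the whole space with $s=0$ keeps the total weight equal to $n$. Once only $O(1)$ coordinates are fractional, we round them while preserving the total. This selects exactly $n$ points and changes each $u(A)$ by $O(1)$.

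An *$r$-net* of a family $\mathcal A$ is a subfamily that approximates every member within $r$ in the distance $\mu(A\triangle A')$.

**Lemma 2.3** *Let $d\ge1$ and $0<\delta\le\min\{1,R\}$. Suppose $|\mathcal A|\le(R/\delta)^{2d}$, and that $\mathcal A$ has an $r$-net of size at most $(R/r)^{2d}$ for each $r\in(0,R]$. For every $n\ge8\Psi(d,R,\delta)$ there are $n$ points whose empirical measure $\nu$ satisfies $|\nu(A)-\mu(A)|\le C\delta$ for all $A\in\mathcal A$.*

**Proof:** Note that $\delta\le\rho\le R$. Set
$$p=2d,\qquad w=\frac{\min\{1,\rho\}}\delta\ge1,\qquad a=(p+2)\log\max\{1,\rho\},\qquad\beta=a+p.$$
Considering $\rho\le1$ and $\rho\ge1$ separately gives
$$\big(R/(w\delta)\big)^p=w^2e^a,\qquad \beta w/\delta\le8\Psi(d,R,\delta).$$
The quantity $\beta w/\delta$ is continuous in $\delta$ and tends to infinity as $\delta\to0$. The hypotheses on $\mathcal A$ persist when $\delta$ decreases. We may therefore assume $n\delta=\beta w$, and it suffices to change each $u(A)$ by $O(\beta w)$.

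*Chains.* Let $J=\lceil\log_2w\rceil$. For $0\le k\le J$ take a $w\delta2^{-k}$-net $\mathcal A_k$ of size at most $w^2e^a2^{pk}$, with $\mathcal A_J=\mathcal A$. For $k\ge1$, give each $A\in\mathcal A_k$ a nearest *parent* $A'\in\mathcal A_{k-1}$. Call $A\setminus A'$ and $A'\setminus A$ *links* of level $k$. Their initial weights are at most $2\beta w^22^{-k}$.

*Rounds.* Put $s_k=a+2pk$. In round $i=0,\dots,J$, apply Lemma 2.2 to the current weights and to these sets:

- the whole space, with parameter $0$;
- the members of $\mathcal A_i$, with parameter $s_i$;
- the links of each level $k>i$, with parameter $s_k$.

The number of fractional coordinates after round $i$ is at most
$$4+8w^2\sum_{k\ge i}(2e^{-2})^{pk}\le4+9w^24^{-i}. \tag{4}$$
In particular, at most $13$ remain at the end.

*Errors.* For $1\le k\le J$ let $E_k=w\sqrt\beta\,2^{-k/2}$. Since $s_k\le2\beta k$ and $2^k\le2w$, we have $k\sqrt{s_k}\lesssim E_k$.

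A link $L$ of level $k$ takes part in rounds $0,\dots,k-1$. By (3) and $v\le u(L)$, each round increases $\sqrt{u(L)}$ by at most $3\sqrt{s_k}$. Hence $L$ has $v\lesssim E_k^2$ in all these rounds. By (4), a member of $\mathcal A_k$ also has $v\lesssim E_k^2$ in round $k$. In either case, one round changes the weight by
$$O(\sqrt{s_k}E_k)=O(\beta w\sqrt k\,2^{-k/2}).$$
In round $0$, a member of $\mathcal A_0$ changes by at most $4\sqrt{an}+8a$. This vanishes if $\rho\le1$. Otherwise $n=\beta w^2$, and it is at most $12\beta w$.

Now fix $A\in\mathcal A$, with ancestors $A=A_J,\dots,A_0$. In round $i$ use the identity
$$u(A)=u(A_i)+\sum_{k>i}\big[u(A_k\setminus A_{k-1})-u(A_{k-1}\setminus A_k)\big].$$
Over all rounds, $u(A)$ changes by at most $C\beta w\big(1+\sum_{k\ge1}(2k+1)\sqrt k\,2^{-k/2}\big)=O(\beta w)$. $\blacksquare$

**Metrics that force long codes.** The coordinates of a general code need not resemble Fourier features. We therefore construct a metric that dictates their form.

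Fix integers $q\ge0$ and $k\ge1$. Split $V=\mathbb F_2^{4q}$ into four coordinate blocks $V_1,\dots,V_4$ of dimension $q$, and let $Z=V\times\{0,\dots,k\}$. Define Boolean functions on $Z$ by
$$\ell_a(z,j)=a\cdot z \bmod 2\quad(a\in V),\qquad e_T(z,j)=1_{\{j\in T\}}\quad(T\subset\{0,\dots,k\}).$$
The families $\mathcal E_0=\{e_T\}$ and $\mathcal E_m=\{\ell_a:a\in V_m\}$, $1\le m\le4$, are vector spaces under addition modulo two, written $\oplus$. Call their members *elementary*. The constants $0$ and $1$ belong to $\mathcal E_0$.

A pair $(f,g)$ is *tested* if both functions are elementary, or if $f=\ell_a$ with $a\in V_3+V_4$ and $g\in\mathcal E_0$. Let $\mathcal F$ consist of $f$, $g$, $fg$ and $f\oplus g$ for all tested pairs. Then
$$|\mathcal F|\le4\big[(4\cdot2^q+2^{k+1})^2+4^q2^{k+1}\big]\le4^{q+k+4}. \tag{5}$$
For a probability measure $P$ on $Z$ and a number $\psi\in(0,1]$, consider maps $G:\mathcal F\to\{0,1\}^n$ with
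$$\Big|\frac1nd_H(G(f),G(g))-\psi P(f\ne g)\Big|\le\delta\qquad\text{for all }f,g\in\mathcal F. \tag{6}$$

**Lemma 2.4** *If (6) holds and $\delta\le c\psi$, there is an empirical measure $\hat P$ of at most $2\psi n$ points of $Z$ such that*
$$\max_{a\in V}\sum_{j=0}^k\Big|\sum_{z\in V}(-1)^{a\cdot z}(\hat P-P)(z,j)\Big|\le C\delta/\psi. \tag{7}$$

**Proof:** Choose a coordinate $i$ uniformly at random and put $\phi(f)=G_i(f)\oplus G_i(0)$. Probabilities below refer to $i$, and $P(f)$ denotes the integral of $f$. Polarizing (6) at $0$ gives $|\mathbb E\,\phi(f)\phi(g)-\psi P(fg)|\le3\delta/2$ for all $f,g\in\mathcal F$.

Over the reals, $f+g-2fg-(f\oplus g)=0$. For a tested pair, expanding the square therefore yields
$$\mathbb E\big[\phi(f)+\phi(g)-2\phi(fg)-\phi(f\oplus g)\big]^2\le25\cdot\tfrac32\delta.$$
The bracket is an integer, and it vanishes only if
$$\phi(f\oplus g)=\phi(f)\oplus\phi(g)\quad\text{and}\quad\phi(fg)=\phi(f)\phi(g). \tag{8}$$
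Thus (8) fails with probability $O(\delta)$ for each tested pair.

*Linearity.* A Boolean function on a finite $\mathbb F_2$-vector space that violates additivity on a fraction $\epsilon$ of pairs differs from some linear function on at most a fraction $\epsilon$ of points [3]. On each $\mathcal E_m$, let $\tilde\phi$ be a linear function nearest to $\phi$. Their expected relative distance is $O(\delta)$.

Fix $f\in\mathcal E_m$. If $\phi(f)\ne\tilde\phi(f)$, then for every $g\in\mathcal E_m$, either (8) fails or $\phi$ and $\tilde\phi$ disagree at $g$ or at $f\oplus g$. Averaging over $g$ gives $\mathbb P\{\phi(f)\ne\tilde\phi(f)\}=O(\delta)$ for every elementary $f$.

By linearity there are $z\in V$ and $I\subset\{0,\dots,k\}$, depending on $i$, such that $\tilde\phi(\ell_a)=a\cdot z$ for elementary $\ell_a$, and $\tilde\phi(e_T)=|T\cap I|\bmod2$.

*Multiplicativity.* If $|I|\ge2$, then $\tilde\phi(fg)\oplus\tilde\phi(f)\tilde\phi(g)$ is a nonzero bilinear form on $\mathcal E_0$, so it equals $1$ on at least a quarter of all pairs. For each fixed pair, it equals $1$ with probability $O(\delta)$, by (8) and the preceding step. Hence $\mathbb P\{|I|\ge2\}=O(\delta)$.

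*Decoding.* Call $i$ *active* if $I$ is a singleton $\{j\}$. Set $\chi(f)=f(z,j)$ for active $i$, and $\chi(f)=0$ otherwise. For each $T$, we have $\phi(e_T)=\chi(e_T)$ except with probability $O(\delta)$. The same holds for each elementary $\ell_a$, because (8) for the pair $(\ell_a,1)$ gives
$$\phi(\ell_a)=\phi(\ell_a)\phi(1)=(a\cdot z)\chi(1)=\chi(\ell_a)$$
outside an event of probability $O(\delta)$.

Since $\chi$ is additive, at most two more uses of (8) extend this agreement to each $f=\ell_a$ with $a\in V_1+V_2$ and each $g=\ell_{a'}\oplus e_T$ with $a'\in V_3+V_4$. Applying (6) to these $f,g$ gives
$$|\mathbb E\chi(h)-\psi P(h)|=O(\delta)\qquad\text{for every }h=\ell_a\oplus e_T,\ a\in V.$$
Taking $h=1$ shows that the fraction of active coordinates is $\psi+O(\delta)$, which lies in $(0,2\psi]$. Let $\hat P$ be the empirical measure of their points $(z,j)$. Then $|\hat P(h)-P(h)|=O(\delta/\psi)$, and the same estimate holds for $(-1)^h=1-2h$. For each $a$, choose $T$ to be the set of $j$ whose inner sum in (7) is negative. This proves (7). $\blacksquare$

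**Lemma 2.5** *There is a universal $c_1\in(0,1]$ with the following property. For all $q,k$ there is a probability measure $P$ on $Z$ such that (6), with $\delta\le c_1\psi4^{-q}$, implies $n\ge k16^q/(2\psi)$.*

**Proof:** Put $Q=16^q$, $M=kQ$ and $\tau=1/(50\sqrt Q)$. The restrictions of probability measures on $Z$ to the states with $j\ge1$ fill a simplex in $\mathbb R^M$ of volume $1/M!\ge M^{-M}$.

The Hadamard matrix $((-1)^{a\cdot z})$ has determinant $\pm Q^{Q/2}$. Consequently, the body
$$\Big\{v\in\mathbb R^M:\ \max_a\sum_{j=1}^k\Big|\sum_z(-1)^{a\cdot z}v(z,j)\Big|\le\tau\Big\}$$
has volume $((2\tau)^k/k!)^Q\,Q^{-M/2}\le(2e\tau\sqrt Q/M)^M$.

Since $|Z|\le2M$, there are at most $\binom{3M}{M}\le8^M$ empirical measures of at most $M$ points. As $16e\tau\sqrt Q<1$, the translates of the body centered at their restrictions do not cover the simplex. Choose $P$ whose restriction is uncovered. If $c_1$ is small, the right side of (7) is at most $\tau$, so Lemma 2.4 forces $2\psi n>M$. $\blacksquare$

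Next we realize these metrics by a kernel on a set of low dimension.

**Lemma 2.6** *For each $r\in(0,1]$ there is $\psi\in[r/7,r]$ with the following property. Let $d,J\ge1$ be integers, and let $\mathcal F$ be a family of at most $2^{dJ}$ Boolean functions on a finite probability space $(Z,P)$. Then there are a kernel $K$ and a set $\mathcal X=\{x_f:f\in\mathcal F\}$ of dimension at most $d$ such that*
$$h_K(x_f-x_g)=\psi P(f\ne g),\qquad\operatorname{diam}\mathcal X\le2^{J+1}r,\qquad\max\{\sigma_K,\Lambda\}\le1.$$

**Proof:** Discard the null states of $Z$. Assign the functions to distinct leaves of a $2^d$-ary tree of height $J$. Let $y_f$ have one coordinate per node, equal to $\sqrt2\,2^hr$ at the ancestor of $f$ of height $h$ for $0\le h<J$, and zero elsewhere. Define
$$x_f=\Big(y_f,\ \big(r\sqrt{P(z)}\,f(z)\big)_{z\in Z}\Big),\qquad\Delta_H^2=\tfrac43(4^H-1)r^2.$$
If the lowest common ancestor of $f$ and $g$ has height $H$, then
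$$\Delta_H^2\le\|x_f-x_g\|^2\le\Delta_H^2+r^2=\Delta_{H+1}^2/4.$$
This gives the diameter bound and shows that distinct points are at least $2r$ apart.

Consider a ball centered in $\mathcal X$ that contains another point of $\mathcal X$. Let $H$ be the height of the smallest subtree containing all its points. Its radius is at least $\Delta_H$, while each of the $2^d$ child subtrees has diameter at most $\Delta_H/2$. So the dimension is at most $d$.

Draw $z\sim P$ and an independent standard normal $\zeta$. Let $\omega$ equal $\zeta/\sqrt{P(z)}$ in coordinate $z$ and zero elsewhere. Its characteristic function is
$$K(s)=\sum_zP(z)\exp\big(-s_z^2/(2P(z))\big),$$
which satisfies our standing assumptions. Since $\mathbb E(\omega\cdot v)^2\le\|v\|^2$, we have $\sigma_K\le1$. Since $\omega\cdot x_f=\zeta rf(z)$ and the points are $2r$-separated, $\Lambda\le1$.

Finally, (2) gives the required identity with $\psi=\frac2\pi\mathbb E|\sin(\zeta r/2)|$, and $r\ge\psi\ge\frac{2r}{\pi^2}\mathbb E\big[|\zeta|1_{\{|\zeta|\le\pi\}}\big]\ge r/7$. $\blacksquare$

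**Analysis of code length.** We begin with sets of $N$ points, for which [15] uses $O(\delta^{-2}\log N)$ bits. The upper bound below is essentially Spencer's theorem [19], so the content is its optimality among all codes. For comparison, Euclidean dimension reduction has the sharp rate $\delta^{-2}\log(2+N\delta^2)$, capped by the trivial bounds [10, 1, 9].

**Theorem 2.7** *Let $0<\delta\le c$ and $N\ge1/\delta$. For every kernel, every set of $N$ points has a $\delta$-accurate Fourier code with $O(\delta^{-2}\log(1+N\delta))$ bits. For some kernel and some set of at most $N$ points, every $\delta$-accurate map needs $\Omega(\delta^{-2}\log(1+N\delta))$ bits.*

**Proof:** The family $\{B_x\triangle B_y\}$ has at most $N^2$ members, and any one member is a $1$-net. Lemma 2.3 with $d=1$, $R=N$ and $\delta/C$ in place of $\delta$ gives the upper bound.

For the lower bound, take $r=4^{-5}$ and the corresponding $\psi$. Let $q$ be largest with $4^q\le c_1\psi/\delta$, and let $k=1+\lfloor\log_4(N\delta)\rfloor$. By (5), $|\mathcal F|\le N$. Lemmas 2.5 and 2.6, the latter with $J$ large, give $n\gtrsim k/\delta^2$. $\blacksquare$

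We now come to the main result.

**Theorem 2.8** *Let $d\ge1$ be an integer, let $0<\delta\le\min\{1,R\}$, and let $\Psi=\Psi(d,R,\delta)$ be as in (1). In (a) and (b), $K$ is any kernel, $\mathcal X$ is any compact set of dimension at most $d$, and $n\ge C\Psi$.*

*(a) If $\Lambda\operatorname{diam}\mathcal X\le R$, and in particular if $L_K\operatorname{diam}\mathcal X\le R$, there is a $\delta$-accurate Fourier code $F^n$.*

*(b) If only $\sigma_K\operatorname{diam}\mathcal X\le R$, there is a $\delta$-accurate code $F^n\circ\pi$, where $\pi$ rounds $\mathcal X$ to a finite subset.*

*(c) If $\delta\le c\min\{1,R\}$, there are a kernel and a finite set $\mathcal X$ of dimension at most $d$, with $\max\{\sigma_K,\Lambda\}\operatorname{diam}\mathcal X\le R$, for which every $\delta$-accurate map $\mathcal X\to\{0,1\}^n$ has $n\ge c\Psi$.*

**Proof:** (a) For each $\epsilon\in(0,4]$, iterating the doubling property gives a partition $\mathcal P_\epsilon$ of $\mathcal X$ into at most $(4/\epsilon)^d$ cells of diameter at most $\epsilon\operatorname{diam}\mathcal X$. For $S\in\mathcal P_{\delta/R}$, choose $x_S\in S$ and put
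$$B_S^-=\Big\{\theta:t+\inf_{x\in S}\cos(\omega\cdot x+b)\ge0\Big\},\qquad B_S^+=\Big\{\theta:t+\sup_{x\in S}\cos(\omega\cdot x+b)\ge0\Big\}.$$
For every $x\in S$,
$$B_S^-\subset B_x\subset B_S^+,\qquad\mu(B_S^+\setminus B_S^-)\le\tfrac12\Lambda\operatorname{diam}S\le\delta/2. \tag{9}$$

Let $\mathcal A$ consist of the symmetric differences of all pairs of these sets, so that $|\mathcal A|\le(8R/\delta)^{2d}$. For $r\le4\delta$, the family itself is an $r$-net of size at most $(32R/r)^{2d}$. For $4\delta\le r\le16R$, group the sets $B_S^\pm$ by the cell of $\mathcal P_{r/(4R)}$ containing $x_S$. Each group has diameter at most $\delta+r/8\le r/2$, so $\mathcal A$ has an $r$-net of size at most $(16R/r)^{2d}$. For larger $r$, one member suffices.

Lemma 2.3 therefore applies with $32R$ in place of $R$. The resulting empirical measure $\nu$ is within $O(\delta)$ of $\mu$ on $\mathcal A$. In particular, $\nu(B_S^+\setminus B_S^-)=O(\delta)$. For $x\in S$ and $y\in S'$, (9) now shows that $B_x\triangle B_y$ differs from $B_S^-\triangle B_{S'}^-\in\mathcal A$ by $O(\delta)$ under both measures.

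Since $\nu(B_x\triangle B_y)$ is the normalized Hamming distance of the selected Fourier code, that code is $C_0\delta$-accurate for a universal $C_0\ge1$. Replace $\delta$ by $\delta/C_0$, and use $\Psi(d,32R,\delta/C_0)\le32C_0^2\,\Psi$.

(b) Repeat the argument with $B_S^\pm=B_{x_S}$ and $\pi(x)=x_S$ for $x\in S$. The same nets are available because $h_K(x-y)\le\frac12\sigma_K\|x-y\|$. Rounding both points changes $h_K$ by at most $\delta$.

(c) Put $w=\min\{1,\rho\}/\delta$ and $\rho_+=\max\{1,\rho\}$. Since $\rho/\delta=(R/\delta)^{d/(d+1)}$, we have $w\ge c^{-1/2}$. Take $r=w\delta/256$ and the corresponding $\psi$. Let $q$ be largest with $4^q\le c_1\psi/\delta$; then $q\ge0$ when $c$ is small, and $4^q\le w/256$. Set
$$k=\lfloor d\log_4(4\rho_+)\rfloor\ge1,\qquad J=\lfloor\log_2(R/r)\rfloor-1\ge1.$$
By (5),
$$|\mathcal F|\le w(4\rho_+)^d\le64^dw\rho_+^{d+1}=\big(R/(4r)\big)^d\le2^{dJ}.$$
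Apply Lemma 2.6 to the measure supplied by Lemma 2.5. The resulting set has diameter at most $R$, and every $\delta$-accurate map on it satisfies (6). Hence
$$n\ge\frac{k16^q}{2\psi}\gtrsim\frac{k\psi}{\delta^2}\gtrsim\frac d{\delta^2}\min\{1,\rho\}\log(4\rho_+)\ge\Psi.\qquad\blacksquare$$

To illustrate, take $K(s)=e^{-\gamma\|s\|^2/2}$, where $L_K=\sqrt{\gamma D}$. Here $\sigma_K\le\sqrt\gamma$, and Dudley's entropy bound for Gaussian processes gives $\Lambda\lesssim\sqrt{\gamma d}$. The ambient dimension thus disappears from the code length at every bandwidth.

## 3 Evaluation for the Gaussian kernel

The kernels in Theorem 2.8(c) are mixtures of degenerate Gaussians built for the given $d$, $R$ and $\delta$. In this section, we examine analytically the fixed Gaussian kernel used in the experiments of [15]. It allows a larger saving in the exponent, although the saving remains of order $1/d$.

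Rescale so that $\gamma=1$, and assume that the compact set $\mathcal X$ satisfies:

(H) For $s\ge r>0$, an $r$-separated subset of $\mathcal X$ within a ball of radius $s$ has at most $A(s/r)^d$ points.

This holds with $A=C^d$ for sets of dimension at most $d$ and for subsets of $\mathbb R^d$. From now on, implicit constants may depend on $A$, $d$ and $\operatorname{diam}\mathcal X$, but not on $D$.

**Theorem 3.1** *Under (H), for all small $\delta$ there is a $\delta$-accurate Fourier code with $O(\delta^{-2+2/(d+2)}\log^6(1/\delta))$ bits. On $\mathcal X=[0,1]^d$, every $\delta$-accurate map needs $\Omega(\delta^{-2+4/(d+2)})$ bits.*

**Proof:** For the upper bound, we chain in the two arguments separately, as in sparse-grid quadrature [18]. Put $\lambda=\log(1/\delta)$, $\kappa=\delta^{2/(d+2)}$ and $J=\lceil\log_2(1/\delta)\rceil$. For $0\le j\le J$, let $X_j$ be a maximal $2^{-j}$-separated subset of $\mathcal X$.

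For $x\in X_j$ with $j\ge1$, choose $x'\in X_{j-1}$ within $2^{1-j}$ of $x$, and set $\xi_{j,x}(\theta)=F_\theta(x)-F_\theta(x')$. Set $\xi_{0,x}(\theta)=F_\theta(x)$. We claim that for $j\ge k$, $x\in X_j$ and $y\in X_k$,
$$\mu\{\xi_{j,x}\xi_{k,y}\ne0\}\lesssim\lambda2^{-j}\min\Big\{1,\frac{2^{-k}}{\|x-y\|}\Big\}+\delta^2. \tag{10}$$
The estimate $\mu\{\xi_{j,x}\ne0\}\lesssim2^{-j}$ proves this when the minimum is $1$. It also covers $k=0$, because $\mathcal X$ is bounded.

In the remaining case, put $\eta_j=4\sqrt\lambda\,2^{-j}$ and write $t=-\cos\alpha$. Outside an event of measure at most $4\delta^2$, we have $|\omega\cdot(x-x')|\le\eta_j$ and $|\omega\cdot(y-y')|\le\eta_k$. If both increments are then nonzero, the phases $\omega\cdot x+b$ and $\omega\cdot y+b$ lie within $\eta_j$ and $\eta_k$, respectively, of $\{\pm\alpha\}$ modulo $2\pi$. So $\omega\cdot(x-y)$ is within $2\eta_k$ of $\{0,\pm2\alpha\}$ modulo $2\pi$.

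Given $t$, this last event has probability $O(\eta_k/\|x-y\|)$, since the wrapped Gaussian density is $O(1+1/\|x-y\|)$. Given $t$ and $\omega$, the condition on $\omega\cdot x+b$ has probability $O(\eta_j)$. This proves (10).

Call the sets $\{\xi_{j,x}\xi_{k,y}=1\}$ and $\{\xi_{j,x}\xi_{k,y}=-1\}$ *pieces*. A piece is *heavy* if its measure exceeds $\lambda\kappa$. By (10), heaviness requires $2^{-j}\gtrsim\kappa$ and $\|x-y\|\lesssim2^{-j-k}/\kappa$. For each pair of levels, (H) leaves $O(2^{jd})$ choices of $x$ and then $O((2^{-j}/\kappa)^d)$ choices of $y$. There are therefore $O(\lambda^2\kappa^{-d})$ heavy pieces.

Partition $\mathcal X$ into nearest-point cells $S$ around $X_J$. Dudley's bound gives $\Lambda=O(1)$, so the *gaps* $B_S^+\setminus B_S^-$ have measure $O(\delta)$. There are $\delta^{-O(1)}$ pieces and gaps in all. Let $s_*=O(\lambda)$ be the logarithm of their number, and take $n=\lceil\lambda^6\kappa/\delta^2\rceil$.

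Apply Lemma 2.2 to the initial weights, with $s=0$ on the whole space and the heavy pieces, and $s=s_*$ on the other pieces and the gaps. This leaves $O(\lambda^2\kappa^{-d})$ fractional coordinates. Apply it again with $s=0$ on the whole space and $s=s_*$ on all pieces and gaps. This leaves $O(1)$ fractional coordinates, which we round.

Since $\delta\le\kappa$ and $\kappa^{d+2}=\delta^2$, each piece and gap has changed in weight by
$$O\big(\sqrt{\lambda^2n\kappa}+\sqrt{\lambda^3\kappa^{-d}}+\lambda\big)=O(n\delta/\lambda^2).$$
For $x,y\in X_J$, telescoping writes $(F_\theta(x)-F_\theta(y))^2$ as a signed sum of $O(\lambda^2)$ indicators of pieces. The selected code is thus $O(\delta)$-accurate on $X_J$. The gaps extend this to $\mathcal X$, as in Theorem 2.8(a). Rescaling $\delta$ completes the upper bound.

For the lower bound, let $G$ be $\delta$-accurate on the cube. Take a grid of $M=L^d$ points with spacing $1/L$, where $L=\lceil(2n+2)^{1/d}\rceil$. By (2), the matrix $T=(4/\pi^2-h_K(x-y))_{x,y}$ on this grid equals
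$$\frac8{\pi^2}\sum_{m\ge1}\frac{K_m}{4m^2-1},\qquad K_m=\big(K(mx-my)\big)_{x,y}\succeq0.$$
For $m\ge C_dL$, the off-diagonal row sums of $K_m$ are at most $1/2$, so $K_m\succeq I/2$. The least eigenvalue of $T$ is therefore $\Omega(1/L)$.

Let $T'=(4/\pi^2-d_H(G(x),G(y))/n)_{x,y}$. Writing the bits as signs shows that $T'$ has rank at most $n+1\le M/2$. Evaluating $T-T'$ on an orthonormal basis of the null space of $T'$ gives
$$M^2\delta^2\ge\|T-T'\|_F^2\gtrsim M/L^2.$$
Hence $\delta\gtrsim n^{-1/2-1/d}$, which is the stated bound. $\blacksquare$

Theorem 2.8 settles the worst-case code length in terms of dimension, accuracy and diameter at scale $\sigma_K$ or $\Lambda$. Three questions remain. The two Gaussian exponents in Theorem 3.1 do not match. Our hard kernels may have large $L_K$, so a smaller exponent may be possible when $L_K\operatorname{diam}\mathcal X$ is bounded. Finally, although a selected Fourier code costs the same per bit to evaluate as a random one, the selection uses nets of size exponential in $d$, and we have not given an efficient way to carry it out.

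## References

[1] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

[2] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019. Theorem numbering from arXiv:1811.01597.

[3] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi, and M. Sudan. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory*, 42(6), 1996.

[4] D. Bilyk and M. T. Lacey. One bit sensing, discrepancy, and Stolarsky principle. arXiv:1511.08452, 2015.

[5] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 47(3), 1993.

[6] P. T. Boufounos, S. Rane, and H. Mansour. Representation and coding of signal geometry. *Information and Inference*, 6(4), 2017.

[7] S. Dirksen, S. Mendelson, and A. Stollenwerk. Sharp estimates on random hyperplane tessellations. arXiv:2201.05204, 2022.

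[8] P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 3(3), 2007.

[9] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

[10] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *FOCS*, 2017.

[11] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7(2), 1986.

[12] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5), 2015.

[13] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13, 1995.

[14] M. Parnas, D. Ron, and A. Samorodnitsky. Testing basic Boolean formulae. *SIAM J. Discrete Math.*, 16(1), 2002.

[15] M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In *NIPS*, 2009.

[16] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

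[17] V. Schellekens and L. Jacques. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560, 2020.

[18] S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.*, 4, 1963.

[19] J. Spencer. Six standard deviations suffice. *Trans. Amer. Math. Soc.*, 289(2), 1985.

[20] B. K. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *NIPS*, 2015.
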